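# Deep Network Optimization in Terms of Intrinsic Parameters: Two Suffice to Reproduce Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can approximate any Hölder function when all but a few of its parameters are fixed in advance. The known constructions pack the target into the digits of these few *intrinsic* parameters and give no way to find them by training. This paper shows that two intrinsic parameters can carry the entire training process of an arbitrary smooth model. We construct a fixed ReLU network $G:\mathbb R^2\to\mathbb R^m$ of size polynomial in $m$, the training horizon, and the inverse accuracy $1/\varepsilon$. For every loss $L$ with a bounded Lipschitz gradient, convex or not, randomly initialized stochastic gradient descent on $L\circ G$ follows the gradient descent dynamics of all $m$ weights with high probability. It does so step for step, at any common step size below an inverse polynomial. One parameter cannot do this. With three parameters, $O(m\log(m/\varepsilon))$ stored bits suffice in total for polynomial horizons, which is optimal up to a constant factor for small $\varepsilon$. As an application, gradient descent on two parameters of an otherwise frozen ReLU network learns Hölder functions at the minimax rate in polynomially many steps.

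## 1. Introduction

The cost of training large neural networks has led to many methods that update only a small part of a model. Training in a random low-dimensional subspace often works well (Li et al., 2018; Aghajanyan et al., 2021), and a language model has been usefully fine-tuned through thirteen numbers (Morris et al., 2026). It is natural to ask how few trainable parameters successful learning requires.

Shen, Yang, and Zhang (2022) studied this question through approximation. They call a parameter **intrinsic** if it depends on the target function, and they prove that ReLU networks with three intrinsic parameters approximate Hölder functions to any accuracy. They point out a balance between the number of intrinsic parameters and their precision, and they leave the optimization and generalization errors open. Optimization looks like a serious obstacle. Their network reads the target from the binary digits of a parameter, so the loss oscillates at exponentially small scales as that parameter varies.

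We show that a suitable frozen network removes this obstacle, and does so for all smooth models at once. Let $L(\theta)$ be the loss of a model with weights $\theta\in\mathbb R^m$. We generate the weights by

$$\theta=G(v),\qquad v\in\mathbb R^k, \tag{1}$$

where $G$ is a ReLU network independent of the model, the data, and the loss. Only $v$ is trained. When $k=2$, the weights can move in just two directions at any moment, and training itself must keep one of them aligned with the gradient. Our construction rests on two ideas.

- One parameter is a *clock* that moves the weights at unit speed along a polygonal path. The others are *registers* whose digits determine the path. Ordinary gradient steps write the signs of directional derivatives of $L$ into these digits, and $G$ computes the next segment from them.
- The part of $G$ that writes a digit of size $\kappa$ has amplitude proportional to $\kappa^2$. Gradient descent then writes every digit at the same speed, however small the digit is. Exponentially fine memory therefore costs only polynomial time.

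This paper makes four contributions.

- Two intrinsic parameters reproduce the gradient descent dynamics of every smooth loss, with the same step size and the same number of steps. The generator has polynomial size, and the result allows stochastic gradients and rounding. See Theorem 2.1 and Corollary 2.2.
- For $3\le k\le m$, the same holds with $O((m/k)\log(m/\varepsilon))$ bits per parameter over polynomial horizons.
- One parameter is not enough, and the preceding bit count is optimal for small $\varepsilon$. This determines the balance between number and precision for training with $k\ge3$. See Theorem 2.3.
- For a ReLU network with two intrinsic parameters, we bound the approximation, optimization, and generalization errors together and obtain the minimax rate for Hölder regression. See Theorem 2.4.

Section 2 states the results and relates them to earlier work, and Section 3 concludes. All proofs are in the appendix.

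## 2. Main results and further interpretation

We first describe the training algorithm and state the theorems. We then discuss their meaning and the closest earlier results.

### 2.1. Main results

Let $\mathcal H_W(d_1,d_2)$ be the set of maps $\mathbb R^{d_1}\to\mathbb R^{d_2}$ realized by ReLU networks with at most $W$ parameters, and let $\mathcal H(d_1,d_2)=\bigcup_W\mathcal H_W(d_1,d_2)$. The norm $\|\cdot\|$ is Euclidean.

A differentiable loss $L:\mathbb R^m\to\mathbb R$ is **admissible** if $\|\nabla L\|\le1$ and $\nabla L$ is $1$-Lipschitz. Other constants reduce to these by rescaling $L$ and $\theta$. We place the initial weights at the origin. Stochastic gradient descent (SGD) on $L\circ G$ is the iteration

$$v_{n+1}=v_n-\eta J_n^{\top}\widehat g_n+\xi_n,\qquad \theta_n=G(v_n). \tag{2}$$

Its terms have the following meaning.

- $J_n$ is the Jacobian of $G$ at $v_n$. At a kink it is the Jacobian of any adjacent affine piece, chosen before $\widehat g_n$ is drawn.
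- $\widehat g_n$ satisfies $\|\widehat g_n\|\le1$ and has conditional mean $\nabla L(\theta_n)$ given the past.
- $\xi_n$ is a perturbation, such as a rounding error, which may depend on the past and on $\widehat g_n$.

Exact gradient descent is the case $\widehat g_n=\nabla L(\theta_n)$ and $\xi_n=0$. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 2.1.** *Given integers $2\le k\le m$, a horizon $T\ge1$, and $\varepsilon,\delta\in(0,\frac12]$, set*

$$X=\frac{mT}{\varepsilon\delta},\qquad b=\begin{cases}X^C,&k=2,\\ C\,\frac mk\log_2X,&k\ge3.\end{cases}$$

*There exist $G\in\mathcal H_W(k,m)$ with $W\le X^C$ and a finite set $V_0\subset G^{-1}(0)$ with the following property. Let $L$ be any admissible loss and let $0<\eta\le X^{-C}$. Run (2) with $v_0$ uniform in $V_0$ and $\|\xi_n\|_\infty\le\eta2^{-b}$. Then, with probability at least $1-\delta$, for all $n\le T/\eta$ we have $\|v_n\|_\infty\le T+1$ and*

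$$\Big\|\theta_n+\eta\sum_{j<n}\nabla L(\theta_j)\Big\|\le\varepsilon. \tag{3}$$

With $\varepsilon=0$, relation (3) would be the definition of gradient descent on all $m$ weights. One network $G$ serves every admissible loss and every step size in $(0,X^{-C}]$. For comparison, denote full training by $\theta_0^*=0$ and $\theta^*_{n+1}=\theta_n^*-\eta\nabla L(\theta^*_n)$.

**Corollary 2.2.** *On the event in Theorem 2.1, for all $n\le T/\eta$,*

$$\|\theta_n-\theta_n^*\|\le e^T\varepsilon\qquad\text{and}\qquad \eta\sum_{j<n}\|\nabla L(\theta_j)\|^2\le2\big(L(0)-\inf L+T\varepsilon\big).$$

*If $L$ is convex, then $\|\theta_n-\theta_n^*\|\le(1+T)\varepsilon$.*

The factor $e^T$ is the usual sensitivity of a nonconvex trajectory to perturbations. The second estimate has no such factor. For losses bounded below, it shows that two parameters reach an approximately stationary point of the *full* problem in polynomially many steps.

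Next we ask whether these resources can be reduced. Let $H_c$ be the Huber function, defined by $H_c(0)=0$ and $H_c'(x)=\max\{-c,\min\{x,c\}\}$. For $f\in\mathbb R^m$ with $\|f\|\le\frac12$, the loss $L_f(\theta)=H_1(\|\theta-f\|)$ is admissible and convex. Full training gives $\theta_n^*=(1-(1-\eta)^n)f$.

**Theorem 2.3.** *Let $m\ge2$ and $\varepsilon\in(0,\frac12]$.*

1. *For any $G\in\mathcal H(1,m)$ and any distribution of $v_0$, there is an $f$ with $\|f\|\le\frac12$ such that exact gradient descent on $L_f\circ G$ satisfies*
$$\limsup_{\eta\to0^+}\ \mathbb P\big(\|\theta_n-f\|\le\varepsilon\text{ for some }n\big)\le C\varepsilon .$$
2. *Let $G$ be any map into $\mathbb R^m$ from a set of at most $2^B$ parameter values. If every $f$ with $\|f\|\le\frac12$ is within $\varepsilon$ of the image of $G$, then $B\ge m\log_2\frac1{2\varepsilon}$.*

By part 1, two is the smallest number of parameters for which Theorem 2.1 can hold, even with a generator of unlimited size. Part 2 is the standard volume bound, and Theorem 2.1 attains it. Indeed, take $k\ge3$ and $\eta=X^{-C}$, and round each update to a multiple of $\eta2^{-b}$. Each parameter then occupies $O((m/k)\log X)$ bits. A horizon $T=O(\log(1/\varepsilon))$ suffices for the losses $L_f$. Hence, for $\varepsilon\le1/(2m)$, constant confidence, and $3\le k\le m$, the number of bits per parameter needed to train to accuracy $\varepsilon$ is

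$$\Theta\Big(\frac mk\log\frac1\varepsilon\Big).$$

Random initialization is also needed. If $v_0$ and the choice of Jacobians are deterministic and $k<m$, choose $f$ of norm $\frac12$ orthogonal to the range of $J_0$. Gradient descent on $L_f\circ G$ then never moves.

Finally, we return to the setting of Shen, Yang, and Zhang (2022), in which the whole predictor is a single ReLU network $\phi(x,v)$. Let $(x_i,y_i)_{i=1}^M$ be i.i.d. samples in $[0,1]^d\times[-1,1]$, with $x_i\sim\mu$ and $f(x)=\mathbb E[y_i\mid x_i=x]$. The empirical risk is

$$R_{\mathcal S}(v)=\frac1{2M}\sum_{i=1}^M\big(\phi(x_i,v)-y_i\big)^2 .$$

**Theorem 2.4.** *Given $d\ge1$, $M\ge2$, $\alpha\in(0,1]$, and $\Lambda\ge1$, there exist $\phi\in\mathcal H_W(d+2,1)$ with $W\le(2^dM)^C$ and a finite set $V_0\subset\mathbb R^2$ with the following property. Suppose $\mu$ has a density bounded by $\Lambda$ and $|f(x)-f(x')|\le\lambda\|x-x'\|^\alpha$. Run exact gradient descent on $R_{\mathcal S}$ from a uniform point of $V_0$, with any step size $\eta\le(2^dM)^{-C}$, for $n=\lceil\eta^{-1}M\ln M\rceil$ steps. Then*

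$$R_{\mathcal S}(v_n)-\inf_{v\in\mathbb R^2}R_{\mathcal S}(v)\le2M^{-2}$$

*with probability at least $1-2/M$, and*

$$\mathbb E\,\|\phi(\cdot,v_n)-f\|_{L^2(\mu)}^2\le C\,(2^d+\lambda^2d^\alpha)\,M^{-2\alpha/(2\alpha+d)} .$$

This is the minimax rate of nonparametric regression (Stone, 1982; Györfi et al., 2002), with no logarithmic loss.

### 2.2. Further interpretation

We discuss transfer learning first, then the error decomposition, and then related work.

#### 2.2.1. Connection to transfer learning

Given pre-trained weights $\theta_{\rm ref}$, the model $\theta_{\rm ref}+G(v)$ is an adapter with two trainable numbers. By Theorem 2.1, a single such adapter reproduces full fine-tuning on every downstream task with an admissible loss.

The *intrinsic dimension* of a task (Li et al., 2018) is defined through random affine generators, for which the threshold dimension reflects the geometry of the loss (Larsen et al., 2022; Cheng et al., 2026). Nonlinear frozen generators are also used in practice (Thrash et al., 2025). Our result shows that once polynomial-size nonlinear generators are allowed, this dimension is at most two for every admissible task. This remains true when the solution must be found by SGD in polynomial time. The number of trainable bits, by contrast, cannot in general be compressed.

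#### 2.2.2. Error analysis

The error of a trained network splits into approximation, optimization, and generalization errors. Earlier results on intrinsic parameters bound the first. Theorem 2.4 bounds all three for one network and one algorithm. In particular, gradient descent finds a nearly global minimizer of the nonconvex function $R_{\mathcal S}$ of two variables.

One might expect a small number of intrinsic parameters to reduce the generalization error. Corollary 2.2 shows that the count alone gives no such benefit. The two-parameter model ends at almost the same weights as the full model, so it also reproduces any overfitting.

#### 2.2.3. Related work

The closest result is due to Yarotsky (2024). Given a probability distribution of targets $f\in\mathbb R^m$, he constructs a smooth map $\Phi:\mathbb R^2\to\mathbb R^m$ for which gradient flow on $\|\Phi(v)-f\|^2$ converges to $f$ for most targets. He also shows that one parameter learns only a null set, and that a fixed initialization always leaves unlearnable targets. The use of one advancing coordinate and one hierarchically splitting coordinate already appears in his construction.

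His theorem gives exact convergence, which a finite ReLU generator cannot give for generic targets. It concerns the square loss and a known prior, uses an infinite hierarchy, and gives no bound on time or precision. Theorem 2.1 holds for every smooth loss without a prior and controls the whole trajectory. It applies to discrete noisy training, with polynomial size and time, and with optimal memory when $k\ge3$.

Abbe and Sandon (2020), Welper (2020), and Abbe et al. (2021) design networks on which gradient methods emulate other learning algorithms. Writing answers to queries into weights is an idea from this line of work. Those constructions use a prescribed step size, and their number of trainable parameters grows with the computation. Fearnley et al. (2021) prove that finding a gradient descent fixed point is already complete for its complexity class in two dimensions. Their reduction builds a new objective for each instance, whereas we compose the given loss with a fixed map.

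On the approximation side, Zhang (2026) determines the sharp Hölder rate in terms of latent dimension and network size for affine generators. Li et al. (2026) obtain sharp trade-offs between network size and parameter precision. Neither treats gradient training of a constant number of parameters.

We also use several known tools. These are digit extraction by networks (Siegelmann and Sontag, 1995; Bartlett et al., 1998), alternation between two memories under a clock (Branicky, 1995), and recovery of a gradient direction from signs (Karabag et al., 2021; Zhang and Li, 2024). Lemma A.2 is a version of the tournament and bisection method of the last paper.

## 3. Conclusion

Two intrinsic parameters suffice to reproduce gradient descent on any smooth model, and one does not. Three suffice with the optimal total number of bits. In particular, the approximation power of ReLU networks with a constant number of intrinsic parameters is accessible to ordinary training.

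These are theoretical results, and we report no experiments. The generator is larger than the model it drives, the step size is polynomially small, and the parameters need high precision, so we claim no computational saving. The lower bound for one parameter concerns small steps and does not exclude a scheme tuned to one particular step size. It remains open whether two parameters can match the bit count of three.

## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.
- Aghajanyan, A., Gupta, S., and Zettlemoyer, L. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. *ACL*, 2021.
- Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.
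- Branicky, M. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138, 1995.
- Cheng, A., Eslamian, A., Cheng, J., Zargham, M., and Cheng, Q. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.
- Fearnley, J., Goldberg, P., Hollender, A., and Savani, R. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- Karabag, M., Neary, C., and Topcu, U. Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667, 2021.
- Larsen, B., Fort, S., Becker, N., and Ganguli, S. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. *ICLR*, 2022.
- Li, B., Shen, Z., Yang, H., and Zhang, S. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.
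- Li, C., Farkhoor, H., Liu, R., and Yosinski, J. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- Morris, J., Mireshghallah, N., Ibrahim, M., and Mahloujifar, S. Learning to reason in 13 parameters. arXiv:2602.04118, 2026.
- Shen, Z., Yang, H., and Zhang, S. Deep network approximation in terms of intrinsic parameters. *ICML*, 2022. arXiv:2111.07964.
- Siegelmann, H. and Sontag, E. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.
- Stone, C. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.
- Thrash, C., et al. MCNC: Manifold-constrained reparameterization for neural compression. *ICLR*, 2025.
- Welper, G. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.
- Yarotsky, D. Learnability of high-dimensional targets by two-parameter models and gradient flow. *NeurIPS*, 2024. arXiv:2402.17089.
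- Zhang, C. and Li, T. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454v1, 2024.
- Zhang, S. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

## A. Proofs of main theorems

We fix notation and then derive the results of Section 2 from an auxiliary result, Theorem A.1, which is proved in Appendix B.

### A.1. Notations

- $\sigma(x)=\max\{x,0\}$, and $\operatorname{mid}(x_1,x_2,x_3)$ is the median. Maxima, minima, and medians are realized exactly by ReLU networks.
- $x=x'\pm c$ means $|x-x'|\le c$. Constants in $O(\cdot)$ are absolute.
- $g(\theta)=-\nabla L(\theta)$ and $g_n=g(\theta_n)$.
- $\omega=2^{-\ell}$, with $\ell$ a positive integer, is the working accuracy.
- A *word* is an element $z\in\{\pm1\}^N$.
- A *procedure* of length $N$ consists of questions $q_i(z_1,\dots,z_{i-1})\in\omega\mathbb Z^m$ of norm at most $2$, for $1\le i\le N$, and an output $w(z)\in\omega\mathbb Z^m$ of norm at most $1$. It has *size* $S\ge N+m$ if Boolean circuits with at most $S$ gates in total compute the binary expansions of these vectors.
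- A word $z$ is *consistent* with $g\in\mathbb R^m$ if $z_i\,g\cdot q_i(z_1,\dots,z_{i-1})\ge-5\omega$ for all $i$. Thus $z_i$ is the sign of $g\cdot q_i$ unless this number is small.

### A.2. Proofs of Theorem 2.1 and Corollary 2.2

The auxiliary theorem says that SGD can run any procedure repeatedly, while moving in the direction returned by the previous run.

**Theorem A.1.** *Let $2\le k\le m$, $T\ge1$, and $\omega=2^{-\ell}\le10^{-3}/T$. Given a procedure of length $N$ and size $S$, set $b=(S/\omega)^C$ if $k=2$, and $b=C\big((N+\ell m)/k+\log_2S\big)$ if $k\ge3$. There exist $G\in\mathcal H_W(k,m)$ with $W\le(S/\omega)^C$ and distinct points $v(z)\in G^{-1}(0)$, one for each word $z$, with the following property.*

*Run (2) with an admissible loss, $\eta\le(S/\omega)^{-C}$, $\|\xi_n\|_\infty\le\eta2^{-b}$, and $v_0=v(z^0)$. With probability at least $1-\omega$, there are a sign $\varsigma$ and words $z^1,z^2,\dots$ such that, in the notation*

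$$w_{-1}=w_0=\varsigma w(z^0),\qquad w_r=w(z^r)\ \ (r\ge1),\qquad p_r=\omega\sum_{0\le j<r}w_j,$$

$$t_n=\varsigma\cdot(v_n)_1,\qquad \nu_r=\min\{n:t_n\ge r\omega\},$$

*we have $t_0=0$, and the following hold for all times up to $T/\eta$.*

**(a)** *If $\nu_{r+1}\le T/\eta$, then $z^{r+1}$ is consistent with $g(p_r)$.*

**(b)** *$\|v_n\|_\infty\le T+1$ and $t_{\nu_r}=r\omega\pm\omega^2$. For $\nu_r\le n<\nu_{r+1}$, we have $t_n=r\omega\pm\omega$ and $\|\theta_n-p_r\|\le2\omega$.*

**(c)** *There are numbers $a_j$, with $a_j\in\{g_j\cdot w_{r-1},\,g_j\cdot w_r\}$ for $\nu_r\le j<\nu_{r+1}$, such that*

$$t_{n'}-t_n=\eta\sum_{n\le j<n'}a_j\pm\omega^2\qquad\text{whenever }n\le n'.$$

We apply it to the following procedure.

**Lemma A.2.** *There is a procedure of length $N=2m-1+\ell m$ and size $(m\ell)^{O(1)}$, with $\|w(z)\|\ge1-\sqrt m\,\omega$ for all $z$, such that the following hold whenever $\|g\|\le1$.*

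1. *If $z$ is consistent with $g$, then $\big\|g-\|g\|w(z)\big\|\le43m^{3/2}\omega$.*
2. *If $z$ is uniformly random and $\delta>0$, then $|g\cdot w(z)|\ge\frac{\delta}{4m}\|g\|-\sqrt m\,\omega$ with probability at least $1-\frac\delta4-\omega$.*

The lemma is proved at the end of this subsection.

*Proof of Theorem 2.1.* Take $\ell=\lceil C_1\log_2X\rceil$ for a large absolute constant $C_1$. Apply Theorem A.1 to the procedure in Lemma A.2, and let $V_0$ be the set of points $v(z)$. The bounds on $W$, $\eta$, and $b$ follow. Set

$$R=4m/\delta,\qquad\beta=100m^{3/2}\omega .$$

With probability at least $1-\frac\delta4-2\omega\ge1-\delta$, properties (a)–(c) hold and

$$|g_0\cdot w_0|\ge\|g_0\|/R-\sqrt m\,\omega. \tag{4}$$

We work on this event, and all times below are at most $T/\eta$.

**Step 1: The directions follow the gradient.** Let $r\ge1$ and $\nu_r\le n<\nu_{r+2}$. By (b), $\|g_n-g(p_{r-1})\|\le4\omega$. The map $g\mapsto g-\|g\|w_r$ is $2$-Lipschitz, and $1-\|w_r\|^2\le2\sqrt m\,\omega$. Hence (a) and Lemma A.2 give

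$$\big\|g_n-\|g_n\|w_r\big\|\le\beta,\qquad g_n\cdot w_r=\|g_n\|\pm\beta. \tag{5}$$

**Step 2: The time before $\nu_2$ is negligible.** For $j<\nu_2$ we have $\|\theta_j\|\le3\omega$, so $\|g_j-g_0\|\le3\omega$. We claim that

$$\eta\sum_{j<n}\|g_j\|=O(R\beta T)\qquad\text{for }n\le\nu_2. \tag{6}$$

This is immediate if $\|g_0\|\le4R\beta$. Otherwise, by (4), each $g_j\cdot w_0$ with $j<\nu_2$ has the sign of $g_0\cdot w_0$ and absolute value at least $\|g_0\|/(2R)$. If this sign is negative, (c) shows that $t_n$ never reaches $\omega$. If it is positive, (5) also gives $g_j\cdot w_1\ge\|g_0\|/(2R)$ for $\nu_1\le j<\nu_2$.

In both cases, the numbers $a_j$ with $j<\nu_2$ have a common sign and absolute value at least $\|g_0\|/(2R)$. Thus $\eta n\|g_0\|/(2R)\le|t_n|+\omega^2\le3\omega$. Since $\|g_j\|\le2\|g_0\|$, this proves (6). It also bounds the left side of (3) by $O(R\beta T)$ for $n<\nu_2$.

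**Step 3: Sum over the later segments.** If $r\ge2$ and $\nu_r\le j<\nu_{r+1}$, then (5) applies to both $w_{r-1}$ and $w_r$. Hence $\|g_j-a_jw_r\|\le2\beta$. For $\nu_r\le n<\nu_{r+1}$, properties (c) and (b) now give

$$\begin{aligned}\eta\sum_{\nu_2\le j<n}g_j&=\sum_{2\le i<r}(t_{\nu_{i+1}}-t_{\nu_i})w_i+(t_n-t_{\nu_r})w_r+O(r\omega^2+\beta T)\\&=p_r-p_2+O(\omega+r\omega^2+\beta T)=\theta_n+O(\beta T),\end{aligned}$$

where we used $r\omega\le T+1$. Together with (6), this bounds the left side of (3) by $O(m^{5/2}T\omega/\delta)$. This is at most $\varepsilon$ when $C_1$ is large. ∎

*Proof of Corollary 2.2.* Let $x_n=-\eta\sum_{j<n}\nabla L(\theta_j)$. Then $\|x_n-\theta_n\|\le\varepsilon$, so $x_{n+1}$ is within $\eta\varepsilon$ of $x_n-\eta\nabla L(x_n)$. The map $x\mapsto x-\eta\nabla L(x)$ is $(1+\eta)$-Lipschitz, and it is $1$-Lipschitz if $L$ is convex. Therefore $\|x_n-\theta_n^*\|$ is at most $(e^T-1)\varepsilon$ in general, and at most $T\varepsilon$ in the convex case. Finally, smoothness gives

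$$L(x_{j+1})\le L(x_j)-\eta\big(1-\tfrac\eta2\big)\|\nabla L(\theta_j)\|^2+\eta\varepsilon ,$$

and summing over $j<n$ yields the remaining estimate. ∎

*Proof of Lemma A.2.* In this proof $g^{(j)}$ denotes the $j$-th coordinate of $g$. Go through the $2m$ signed basis vectors, keeping a leader that starts as the first of them. For each later vector, ask the question "this vector minus the leader", and replace the leader if the answer is $+1$. Let $e_*$ be the final leader and $A=g\cdot e_*$. For a consistent word, each comparison loses at most $5\omega$, so $A\ge\|g\|_\infty-10m\omega$.

For each coordinate $j$, start from $[c^-,c^+]=[-1,1]$ and bisect $\ell$ times. Each time, ask the question $e_j-\frac12(c^-+c^+)e_*$, and keep the upper half exactly when the answer is $+1$. For a consistent word, the inequalities

$$c^-A-10m\omega\le g^{(j)}\le c^+A+10m\omega$$

hold initially and are preserved. The final midpoint $c_j$ is an odd multiple of $\omega$, so $c=(c_1,\dots,c_m)\ne0$. Let $w(z)$ be $c/\|c\|$ with each coordinate rounded toward zero to a multiple of $\omega$. Integer arithmetic computes all these vectors in polynomial time, so polynomial-size circuits do as well.

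For a consistent word, $|g^{(j)}-Ac_j|\le11m\omega$ and $A\ge-10m\omega$. Hence $\|g-\sigma(A)c\|\le21m^{3/2}\omega$. The same bound holds for $\big|\|g\|-\sigma(A)\|c\|\big|$. Adding these two errors and the rounding error $\sqrt m\,\omega$ proves part 1.

For a uniform word, the $c_j$ are independent and uniform on $1/\omega$ points with spacing $2\omega$. Choose $j$ with $|g^{(j)}|=\|g\|_\infty$ and condition on the other coordinates of $c$. The event $|g\cdot c|<\frac\delta4\|g\|_\infty$ confines $c_j$ to an interval of length $\delta/2$, so it has probability at most $\frac\delta4+\omega$. Part 2 follows from $\|c\|\le\sqrt m$ and $\|g\|_\infty\ge\|g\|/\sqrt m$. ∎

### A.3. Proof of Theorem 2.3

*Proof.* Part 2 follows by comparing volumes, which gives $2^B\varepsilon^m\ge2^{-m}$.

For part 1, let $\Gamma$ be the set of points of norm at most $\frac12$ in the planar grid $10\varepsilon\mathbb Z^2\times\{0\}$. Then $|\Gamma|\ge c\varepsilon^{-2}$ for an absolute constant $c>0$. Fix $v_0$. Call $f\in\Gamma$ *right-accessible* if there is a $v_f\ge v_0$ such that $\|G(v_f)-f\|\le\varepsilon$ and $\|G(v)-f\|$ is nonincreasing on $[v_0,v_f]$. Define left-accessibility symmetrically.

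Suppose $f$ is accessible from neither side. On each side of $v_0$, the nearest point with $\|G(v)-f\|\le\varepsilon$, if there is one, lies beyond an interval on which the negative gradient points back toward $v_0$. Steps have length at most $\eta\operatorname{Lip}(G)$, so they cannot cross these intervals when $\eta$ is small. Thus gradient descent fails for all sufficiently small $\eta$.

Now order the right-accessible points by $v_f$. If $f,f',f''$ appear in this order, monotonicity for the target $f''$ gives $\|f'-f''\|\le\|f-f''\|+2\varepsilon$. Put $x=\|f'-f\|\ge10\varepsilon$ and $y=\|f''-f\|$. Then

$$2(f'-f)\cdot(f''-f)\ge x^2+y^2-(y+2\varepsilon)^2\ge-4\varepsilon y\ge-\tfrac25xy .$$

So the vectors from $f$ to the later points have pairwise angles below $102^\circ$. They are coplanar and $102^\circ<120^\circ$, so they lie in a sector of opening $102^\circ$. One of the eight unit vectors $e$ at multiples of $45^\circ$ makes an angle below $74^\circ$ with all of them. Therefore $e\cdot(f'-f)\ge2\varepsilon$ for every later $f'$. Assign this $e$ to $f$.

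Among the points assigned the same $e$, the values $e\cdot f\in[-\frac12,\frac12]$ are $2\varepsilon$-separated. Hence at most $8(1+\frac1{2\varepsilon})\le8/\varepsilon$ points are right-accessible, and the same holds on the left. Averaging over $v_0$, some $f\in\Gamma$ is accessible with probability at most $16\varepsilon/c$. The reverse Fatou lemma gives part 1. ∎

### A.4. Proof of Theorem 2.4

*Proof.* Let $K=\lceil M^{1/(2\alpha+d)}\rceil$ and divide $[0,1]^d$ into $m=K^d$ closed cubes $Q_1,\dots,Q_m$ of side $1/K$. Take $G$ and $V_0$ from Theorem 2.1 with

$$k=2,\qquad T=3M\ln M+3,\qquad\delta=\frac1M,\qquad\varepsilon=\frac1{M(1+T)} .$$

Set $\gamma=(2\Lambda dKM^2)^{-1}$, let $\operatorname{dist}_1$ be the $\ell^1$ distance, and define

$$\phi(x,v)=\max_{1\le j\le m}\Big(\operatorname{mid}\big(-2,G_j(v),2\big)-\frac4\gamma\operatorname{dist}_1(x,Q_j)\Big).$$

This is a ReLU network of the stated size, and $|\phi|\le2$ for $x\in[0,1]^d$. Let $\Omega$ be the set of points within $\gamma$ of an interior grid hyperplane. Then $\mu(\Omega)\le M^{-2}$, and $\phi(x,v)=\operatorname{mid}(-2,G_j(v),2)$ on $Q_j\setminus\Omega$.

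With probability at least $1-1/M$, no sample lies in $\Omega$. Fix such a sample. Let $j(i)$ be the index of the cube containing $x_i$, let $M_j$ be the number of samples in $Q_j$, and let $\bar y_j$ be their mean label, with $\bar y_j=0$ if $M_j=0$. The loss

$$L(\theta)=\frac1{3M}\sum_{i=1}^MH_3\big(\theta^{(j(i))}-y_i\big)$$

is admissible and convex. Full gradient descent on $L$ with step size $3\eta$ has $j$-th coordinate $\big(1-(1-\eta M_j/M)^n\big)\bar y_j\in[-1,1]$ at time $n$.

By Corollary 2.2, with probability at least $1-1/M$, gradient descent on $L\circ G$ with step size $3\eta$ stays within $1/M$ of this trajectory. Since $R_{\mathcal S}=3L\circ G$ on the open set $\{\|G\|_\infty<2\}$, this run coincides with gradient descent on $R_{\mathcal S}$ with step size $\eta$. At the final time it satisfies

$$|G_j(v_n)-\bar y_j|\le2/M\qquad\text{for all }j. \tag{7}$$

Up to an additive constant, $R_{\mathcal S}(v)=\frac12\sum_j\frac{M_j}M\big(\operatorname{mid}(-2,G_j(v),2)-\bar y_j\big)^2$. So (7) gives the bound on the optimization error.

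It remains to use the standard analysis of the histogram estimate $\widehat f$, which equals $\bar y_j$ on $Q_j$. For $\mu(Q_j)>0$, let $\bar f_j$ be the $\mu$-mean of $f$ on $Q_j$. Since $M_j$ is binomial,

$$\mathbb E(\bar y_j-\bar f_j)^2\le\mathbb E\frac2{M_j+1}\le\frac2{M\mu(Q_j)} .$$

Hence $\mathbb E\|\widehat f-f\|^2_{L^2(\mu)}\le2m/M+\lambda^2d^\alpha K^{-2\alpha}$. By (7) and boundedness, $\mathbb E\|\phi(\cdot,v_n)-\widehat f\|_{L^2(\mu)}^2=O(1/M)$. The choice of $K$ gives the stated rate. ∎

## B. Proof of Theorem A.1

Section B.1 outlines the argument and states a deterministic proposition about writing one digit. Section B.2 proves the theorem from it, and Section B.3 proves the proposition.

### B.1. Sketch of proof

1. Divide the range of the clock into rounds, and each round into stages. A round is one segment of the path, and a stage writes one digit.
2. Define an ideal map for each stage. In the first half of the stage, a directional derivative of $L$ pushes a rescaled register coordinate $y$ up or down. In the second half, a double well draws $y$ to $+1$ or $-1$.
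3. Build a ReLU network that agrees with the ideal map wherever the digits can be read.
4. Show that the clock never retreats appreciably, so a finished stage is never reopened.
5. Show that the digits stay readable along the whole run.
6. Read off properties (a)–(c).

Write $\Delta(y)=\big||y|-1\big|$ for the distance from $y$ to $\{\pm1\}$. In the following proposition, $s$ is the rescaled clock within a stage.

**Proposition B.1.** *Let $T\ge1$ and $0<\omega\le10^{-3}/T$. Let $(s_n,y_n)_{n_1\le n\le n_3}$ be a sequence whose steps change each coordinate by at most $\omega$, with $s_{n_1}\le1$ and $|y_{n_1}|\le\frac87$. Let $n_2$ be the first index with $s_n\ge8.5$, or $n_3$ if there is none. Suppose there are real numbers $A_j,B_j$ and $\chi_j\in\{0,1\}$, with $\sum_j\sigma(-A_j)\le4T\omega$, that satisfy the following. All sums run over $n\le j<n'$.*

**(H1)** *$s_{n'}-s_n=\sum A_j\pm\omega$ for all $n\le n'$.*

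**(H2)** *$y_{n'}-y_n=\sum\chi_jB_j\pm\omega$ for $n\le n'\le n_2$. For $j<n_2$, we have $\chi_j=0$ if $|y_j|>\frac32$, and $\chi_j=1$ if $|y_j|<\frac32$ and $s_j\in[2.5,6.5]$.*

**(H3)** *$\Delta(y_{n'})\le\Delta(y_n)-\sum\chi_jA_j+\omega$ for $n_2\le n\le n'$, provided $\Delta(y_j)\ge\omega$ for all $n\le j<n'$. For $j\ge n_2$, we have $\chi_j=1$ if $\Delta(y_j)<\frac32$ and $s_j\in[10.5,14.5]$.*

*Then $|y_n|<3$ for all $n$. If $s_{n_3}\ge16.5$, then $\Delta(y_{n_3})\le\frac1{50}$. If moreover $c\in\{\pm1\}$ satisfies $cB_j\ge A_j$ for all $j<n_2$, then $y_{n_3}$ has sign $c$.*

### B.2. Constructive proof

**Step 1: Set up the clock and the registers.**

Write $v=(t,u_1,\dots,u_{k-1})$ and set

$$N'=N+4\ell m,\qquad h=\frac{\omega}{17N'},\qquad\tau=\frac\eta h,\qquad E=\Big\lceil\frac{T+2}\omega\Big\rceil .$$

A *record* is a string of $N'$ signs. It consists of a word followed by a binary encoding of a position $p\in\omega^2\mathbb Z^m$ with $\|p\|\le T+3$. The coordinates of $p/\omega^2$ are below $2^{3\ell}$ in absolute value, so $4\ell$ digits per coordinate suffice.

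For $0\le r<E$, *round* $r$ is the clock interval $[r\omega,(r+1)\omega]$. It consists of $N'$ of the *stages* $I_i=[17(i-1)h,17ih]$. The *local clock* of stage $i$ is $s=t/h-17(i-1)$. Round $r$ reads record $r$ and writes record $r+1$, one digit per stage.

A register $u$ *holds* the string $(c_1,\dots,c_l)\in\{\pm1\}^l$, where $l\ge0$, if

$$\Big|u-h^3\sum_{j\le l}c_j8^{-j}\Big|\le h^38^{-l-1} .$$

Writing at depth $l$ keeps the first $l-1$ digits, sets the $l$-th, and discards any deeper ones. We use the following layouts.

- If $k=2$, the records are appended one after another in the only register. The largest depth is $D=(E+1)N'$.
- If $k\ge3$, form two groups of $k'=\lfloor(k-1)/2\rfloor\ge k/4$ registers. Record $r$ occupies group $r\bmod2$. It fills the registers of that group in turn, each from depth $1$ to at most $D=\lceil N'/k'\rceil$.

In both layouts, the depth of a write exceeds the current length of the string by at most one. Also, round $r$ discards no digit of record $r$ and no digit already written in record $r+1$.

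The point $v(z)$ has $t=0$ and stores the word $z$ and the position $0$ as record $0$. Each register sits exactly at the center of its string, and unused registers equal $0$. The stated value of $b$ ensures that

$$T2^{-b}\le\tfrac13\,\omega h^38^{-D}. \tag{8}$$

The left side bounds the total perturbation of each coordinate over the whole run.

**Step 2: Define the ideal map.**

Let $\rho(s)=\max\{0,\min\{s,\frac32,7-s\}\}$ and define

$$Q(s,y)=\operatorname{mid}\big(-\rho(s-1),\,y,\,\rho(s-1)\big),\qquad P(s,y)=-\min\{\Delta(y),\,\rho(s-9)\}.$$

Both functions are piecewise affine and bounded by $\frac32$, with partial derivatives bounded by $1$. The function $Q$ vanishes unless $1<s<8$, and $P$ vanishes unless $9<s<16$.

Consider a stage in round $r$ that writes at depth $l$ of register $u$. Suppose the digits of all earlier stages have been recorded. They determine $w=w_r$ and $p=p_r$ through the formulas in Theorem A.1, as well as the prefix $c_1,\dots,c_{l-1}$ of $u$. Set

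$$\kappa=h^38^{-l},\qquad y=\frac1\kappa\Big(u-h^3\sum_{j<l}c_j8^{-j}\Big).$$

Choose a probe vector $d$ as follows.

- If the stage writes a digit of the word $z^{r+1}$, let $d=q/\omega$, where $q$ is the question determined by the preceding digits of that word.
- If it writes a position digit, let $d=cw$, where $c\in\{\pm1\}$ is the corresponding digit of $p+\omega w$.

On this stage the *ideal map* is

$$F(v)=p+(t-r\omega)w+\frac{\kappa^2}h\big(P(s,y)\,w+Q(s,y)\,d\big). \tag{9}$$

Adjacent formulas match at their common endpoint. Since $\|d\|\le2/\omega$, $\kappa\le h^3$, and $h\le\omega/17$,

$$\|F-p-(t-r\omega)w\|\le\frac{3h^5}\omega\le\frac{\omega h}2,\qquad\|\partial_tF-w\|\le\frac{2h^4}\omega. \tag{10}$$

For negative $t$ we use mirror stages, obtained by replacing $t$ with $-t$ and $w(z^0)$ with $-w(z^0)$. On $|t|<h$ both versions give $F=t\,w(z^0)$.

Along a run, $\varsigma$ is the sign of $t$ when $|t|$ first reaches $h/2$, and $\varsigma=1$ if this does not happen. The digit of a stage is *recorded* when its local clock first reaches $16.5$. It is the sign of $y$ at that time, with the convention $\operatorname{sign}0=1$. Thus the ideal map near $v_n$ is determined by $v_0,\dots,v_n$.

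**Step 3: Construct $G$.**

A register is decoded by the ReLU recursion

$$\psi_1=8u/h^3,\qquad\widehat c_j=\operatorname{mid}(-1,2\psi_j,1),\qquad\psi_{j+1}=8(\psi_j-\widehat c_j).$$

Suppose $u=h^3\sum_{j<l}c_j8^{-j}+h^38^{-l}y$ with $|y|<3$. Then $|\psi_j-c_j|<\frac38$ for each $j<l$ in turn, so $\widehat c_j=c_j$ and $\psi_l=y$. In particular, a held string is decoded exactly on a neighborhood of $u$.

Boolean gates on $\{0,1\}$ are realized by $1-a$ and $\sigma(a+a'-1)$. The product of a bit $a$ and a real number $x\in[-2,2]$ is exactly $\sigma(x+4a-2)-2a$. For each stage $i$, including the mirror stages, we can therefore build a network $F_i$ that does the following.

1. It decodes record $r$, the preceding digits of record $r+1$, and $y$.
2. It reads $p$ from record $r$ and computes the binary digits of $w$ and $d$.
3. It evaluates (9) by multiplying these digits with $t-r\omega$, $P$, and $Q$.
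4. It clips each output coordinate to $[-(T+4),T+4]$.

Define, coordinatewise,

$$G(v)=\max_i\Big(F_i(v)-\frac{10(T+4)}h\operatorname{dist}(t,I_i)\Big).$$

There are $2EN'$ stages, so $G$ has $(S/\omega)^{O(1)}$ parameters. It depends on neither $L$ nor $\eta$.

Call stage $i$ *readable* at $v$ if, on a neighborhood of $v$, its decoder returns the recorded digits and the correct $y$, and the position in record $r$ is $p_r$. We claim:

**(R)** If every stage within distance $h/4$ of $t$ is readable at $v$, then $G$ equals the ideal map near $v$.

Indeed, a more distant stage contributes less than $-(T+4)$ to the maximum and can be ignored. If one stage remains, the claim is clear. If two remain, then $P=Q=0$ for both. Their formulas are affine in $t$ and agree at the common endpoint, and their slopes differ by at most $2$ in each coordinate. The penalty has a larger slope, so the maximum selects the correct formula on each side. This proves (R), and in particular $G(v(z))=0$.

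**Step 4: Control the noise and the clock.**

Let $n_*$ be the first time at which $G$ does not equal the ideal map near $v_n$, counting an undefined ideal map as a failure. If there is no failure up to $\lfloor T/\eta\rfloor$, let $n_*=\lfloor T/\eta\rfloor$. This is a stopping time. We study $v_0,\dots,v_{n_*}$, all of which are produced by ideal updates.

For $n<n_*$, the matrix $J_n$ is the Jacobian of (9) on an affine piece adjacent to $v_n$. Derivatives and stage data at time $n$ refer to this piece. Apart from the perturbation $\xi_n$, the update is

$$s_{n+1}-s_n=-\tau\,\partial_tF\cdot\widehat g_n,\qquad y_{n+1}-y_n=-\tau\,(\partial_yP\,w+\partial_yQ\,d)\cdot\widehat g_n, \tag{11}$$

and the other registers do not move. The scale $\kappa$ has cancelled, which is the purpose of the factor $\kappa^2/h$ in (9). Put

$$a_n=g_n\cdot w,\qquad\chi_n=|\partial_yP|+|\partial_yQ|\in\{0,1\}.$$

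Consider the three martingales $\tau\sum_{j<\min\{n,n_*\}}x_j\cdot(\widehat g_j+g_j)$, where $x_j$ is $\partial_tF$, $\chi_jd$, or $\chi_jw$. Each $x_j$ is determined before $\widehat g_j$ is drawn, and the increments are at most $4\tau/\omega$. By the maximal Azuma–Hoeffding inequality, all three martingales stay in $[-\omega/6,\omega/6]$ except with probability

$$6\exp\Big(-\frac{\omega^4h^2}{1152\,T\eta}\Big)\le\omega .$$

We work on this event, so each noise sum over an interval of times is at most $\omega/3$ in absolute value. Reflecting $t$ only changes the sign of the first martingale, so we may assume $\varsigma=1$.

The bound on $\eta$ also gives $\tau\le\omega^2/4$. With (8), each step therefore changes $s$ and $y$ by at most $\omega$. By (10), replacing $\partial_tF\cdot g_j$ with $a_j$ changes the total drift of $t/h$ by at most $2Th^3/\omega\le\omega/3$. Adding the noise and the perturbations yields

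$$\frac{t_{n'}-t_n}h=\tau\sum_{n\le j<n'}a_j\pm\omega\qquad(n\le n'\le n_*). \tag{12}$$

In particular $|t_n|\le T+1$, so the clock stays within the range of the stages.

*Claim 1. If $n<n_*$ and the local clock of some stage satisfies $s_n\in[\frac14,17)$, then $a_n\ge-4\omega h$.*

Let $n''\le n$ be the first time this local clock reaches the value $s_n$. Let $n'$ be the last earlier time at which it is below $s_n-3\omega$. Then $s_{n''}-s_{n'+1}>2\omega$, so (12) gives $a_j>0$ for some $n'<j<n''$. At that time $s_j\in[s_n-3\omega,s_n)$, which is in the same stage. By (10), $\|\theta_j-\theta_n\|\le4\omega h$. The claim follows because $\nabla L$ is $1$-Lipschitz.

*Claim 2. Once the local clock of a stage has reached a value $x\in[\frac12,17]$, it stays at least $x-\frac1{10}$ up to time $n_*$.*

Otherwise there is a run of consecutive iterates in $[x-\frac1{10},x)$ that starts at or above $x-\omega$ and then exits to the left. By Claim 1 and (12), its displacement is at least $-(T/h)4\omega h-\omega\ge-5T\omega$. This is impossible because $6T\omega<\frac1{10}$.

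**Step 5: Show that the digits stay readable.**

For a given stage, let $n_1,n_2,n_3$ be the first times its local clock reaches $\frac12$, $8.5$, and $16.5$. Call $[n_1,n_3)$ its *window*. By Claim 2, the term $Q$ of this stage can act only during $[n_1,n_2)$, and its term $P$ only during $[n_2,n_3)$. The windows of different stages are disjoint and occur in order. Outside the windows that write to it, a register moves only through the perturbations.

We prove by induction on the stages that, up to time $n_*$:

- each register holds its recorded string outside its windows;
- $|y|<3$ during each window;
- every recorded position digit is correct.

Before the first window, this follows from (8). Now consider a window that has opened, and truncate $n_2$ and $n_3$ at $n_*$ if necessary. Up to its opening, the register holds a string of length at least $l-1$. Hence $|y_{n_1}|\le1+8^{-1}+8^{-2}+\cdots=\frac87$.

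Apply Proposition B.1 with $A_j=\tau a_j$ and $B_j=\tau\,g_j\cdot d$. The local clock lies in $[0.4,16.5)$ during the window, so Claim 1 gives $\sum_j\sigma(-A_j)\le4T\omega$. Hypothesis (H1) is (12). Hypothesis (H2) follows from (11), (8), the second martingale, and the definition of $Q$.

For (H3), let $j\ge n_2$. The unperturbed step moves $y_j$ toward a nearest point of $\{\pm1\}$ by the signed amount $-\tau\chi_j\,w\cdot\widehat g_j$. If $\Delta(y_j)\ge\omega\ge\tau$, it does not pass that point. Therefore

$$\Delta(y_{j+1})\le\Delta(y_j)+\tau\chi_j\,w\cdot\widehat g_j+\|\xi_j\|_\infty/\kappa .$$

Summing and using (8) and the third martingale gives the inequality in (H3). The condition on $\chi_j$ follows from the definition of $P$.

The proposition gives $|y|<3$ during the window. If the window is completed, then $y_{n_3}$ is within $\frac1{50}$ of the recorded digit. By (8), it stays within $\frac1{50}+\frac\omega3<\frac18$ until the register is next written, so the register holds its new string. For a position digit we have $d=cw$ and thus $cB_j=A_j$, so the recorded digit is $c$. This completes the induction.

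Now let stage $i$ be within distance $h/4$ of $t_{n_*}$. The local clock of stage $i-1$ is at least $16.75$, so its digit has been recorded. The local clock of stage $i+1$ is at most $\frac14$, so by Claim 2 its window has not opened. By the layout in Step 1, none of the digits needed by stage $i$ has been discarded. The induction and Step 3 then show that stage $i$ is readable. For $|t_{n_*}|\le h/4$ or $t_{n_*}<0$, no window has opened, and both the first stage and its mirror are readable.

By (R), $G$ equals the ideal map near $v_{n_*}$. Hence there is no failure, and $n_*=\lfloor T/\eta\rfloor$.

**Step 6: Verify (a)–(c).**

By Claim 2 with $x=17$, and by the definition of $\varsigma$ when $r=0$,

$$r\omega-h\le t_n<(r+1)\omega\qquad\text{for }\nu_r\le n<\nu_{r+1}.$$

Clock steps are at most $\omega h\le\omega^2$, and all registers stay in $[-1,1]$. So (10) gives (b), and (12) gives (c).

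For (a), consider a stage of round $r$ that asks the question $q$ and records the digit $c$. Since the digit is not $-c$, Proposition B.1 shows that $-cB_j<A_j$ at some time $j$ in its window. That is,

$$c\,g_j\cdot q>-\omega a_j\ge-\omega .$$

By (10), $\|\theta_j-p_r\|\le2\omega$. Since $\|q\|\le2$, it follows that $c\,g(p_r)\cdot q\ge-5\omega$. Hence $z^{r+1}$ is consistent with $g(p_r)$. ∎

### B.3. Proof of Proposition B.1

*Proof.* Set $\zeta=10T\omega\le\frac1{100}$ and $\Delta_n=\Delta(y_n)$. We use the following observation twice. If $s$ passes from the left of a closed interval of length $4$ to its right, then there are indices $n<n'$ such that $s_j$ lies in the interval for $n\le j<n'$ and $s_{n'}-s_n\ge4-\omega$. By (H1), such a *crossing* satisfies

$$\sum_{n\le j<n'}A_j\ge3.9. \tag{13}$$

First let $n\le n_2$. Applying (H2) after the last index at which $|y_j|\le\frac32$ gives $|y_n|\le\frac32+2\omega$. In particular, $\Delta_{n_2}\le1$.

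Next let $n_2\le n\le n'$. If $\Delta_j<\omega$ for some $n\le j<n'$, take the last such $j$. Then $\Delta_{j+1}\le2\omega$, and (H3) gives $\Delta_{n'}\le3\omega+4T\omega\le\zeta$. Otherwise (H3) applies directly. In all cases,

$$\Delta_{n'}\le\max\Big\{\Delta_n-\sum_{n\le j<n'}\chi_jA_j+\omega,\ \zeta\Big\}\le\Delta_n+\zeta. \tag{14}$$

Thus $\Delta_n\le1.01$ for all $n\ge n_2$, and $|y_n|<3$ throughout.

Assume from now on that $s_{n_3}\ge16.5$. After time $n_2$ there is a crossing of $[10.5,14.5]$, and $\chi_j=1$ during it. By (13) and (14), $\Delta\le\zeta$ at its end. Another application of (14) gives $\Delta_{n_3}\le2\zeta\le\frac1{50}$.

Finally, suppose $cB_j\ge A_j$ for all $j<n_2$. By symmetry, take $c=1$. For $n\le n'\le n_2$, hypothesis (H2) gives

$$y_{n'}\ge y_n+\sum_{n\le j<n'}\chi_jA_j-\omega\ge y_n-\zeta. \tag{15}$$

Hence $y_n\ge-\frac87-\zeta>-\frac32$ up to time $n_2$. If $y_n<\frac32$ also held up to that time, then $\chi_j=1$ during a crossing of $[2.5,6.5]$. By (13) and (15), $y$ would increase by more than $3$, which is impossible.

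So $y$ reaches $\frac32$, and (15) gives $y_{n_2}\in[\frac32-\zeta,\frac32+2\omega]$. By (14), $\Delta_n\le0.6$ for all $n\ge n_2$, so $|y_n|\ge0.4$. Steps are at most $\omega$, so $y$ cannot change sign, and $y_{n_3}>0$. ∎
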